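# Beating the semidefinite ratio of even Boolean CSPs on instances of bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean predicate is *even* if negating all its arguments leaves its value unchanged. Max-Cut is defined by such a predicate, and so are set splitting and Max-NAE-Sat with constraints of bounded size. For a finite set Γ of even predicates, let $\alpha_\Gamma$ be the integrality ratio of the basic semidefinite relaxation. Under the Unique Games Conjecture, it is NP-hard to beat this ratio on general instances.

We show that for every such Γ with $\alpha_\Gamma<1$, and every fixed Δ, a randomized polynomial time algorithm achieves ratio $\alpha_\Gamma+\varepsilon$ on weighted instances in which each variable occurs at most Δ times. For fixed Γ we obtain $\varepsilon\ge\exp(-2^{O(\Delta^3)})$. The algorithm rounds a strengthened relaxation and performs one round of local improvement. The analysis needs neither the value of $\alpha_\Gamma$ nor a description of a rounding that attains it.

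Without evenness the statement is false, unless NP ⊆ BPP. We give two Boolean predicates whose optimal ratio is 1/2, both on general instances and on instances of one fixed degree.

## 1 Introduction

Fix a finite set Γ of Boolean predicates. An instance of Max-CSP(Γ) is a list of weighted constraints, each applying a predicate from Γ to a tuple of distinct variables. The goal is to satisfy as much weight as possible. The *degree* of an instance is the largest number of constraints containing any one variable. Following Feige, Karpinski and Langberg [FKL02], we call a variable *misplaced* in an assignment if flipping it alone raises the satisfied weight.

Three algorithms are examined in [FKL02]: the random assignment, linear programming for Max-Sat, and the hyperplane rounding of [GW95] for Max-Cut. At bounded degree, each leaves enough misplaced variables for a local step to raise its approximation ratio.

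One can now ask the same question about the *best* algorithm for each problem. Let $\alpha_\Gamma$ be the integrality ratio of the basic semidefinite relaxation of Max-CSP(Γ). Every ratio below $\alpha_\Gamma$ is achievable in polynomial time, and every ratio above it is NP-hard under the Unique Games Conjecture [Rag08, RS09]. (A proof of the conjecture has been announced [Ope26]. None of our proofs uses it.) Does a bound on the degree always allow one to beat $\alpha_\Gamma$?

The answer is known to be positive in several cases. When the random assignment is optimal, it follows from [Hås00], and larger gains appear in [BMO+15]. For Max-Cut, the gain $\Omega(\Delta^{-4})$ of [FKL02] was improved in [Flo16, HK23]. It now stands at $\Omega(1/(\Delta\log\Delta))$, which is optimal up to logarithmic factors under the Unique Games Conjecture [BGH+26]. The closest work to ours is [GHL+26, Gho26]. These papers improve on threshold rounding for binary constraints, under geometric conditions on the vectors, and so beat $\alpha_\Gamma$ for Max-2-Sat and two of its restrictions.

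Each of these proofs that $\alpha_\Gamma$ can be beaten starts from an explicit optimal algorithm. For most Γ none is available. Max-NAE-Sat with clauses of lengths 3 and 5 is a well studied example [BHPZ21].

Our main result answers the question for all *even* predicates, those with $P(-x)=P(x)$. These are the predicates that depend only on how an assignment partitions their variables into two sides, so they define the generalizations of Max-Cut to arbitrary arity. **For every finite set Γ of even predicates with $\alpha_\Gamma<1$, and every Δ, we obtain ratio $\alpha_\Gamma+\varepsilon$ on weighted instances of degree at most Δ**, where $\varepsilon>0$ depends only on Γ and Δ (Corollary 3.7). The result extends to even real valued payoff functions, except when the constant assignment already achieves $\alpha_\Gamma$. For even predicates we also improve on the semidefinite guarantee for instances of optimum at least $c$, for every $0<c<1$ at which that guarantee is below $c$ (Corollary 3.8).

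In full generality the answer is negative. We construct problems on which a trivial algorithm has ratio 1/2, while any better ratio is NP-hard at a fixed degree (Proposition 2.1). One is defined by two Boolean predicates. Another is defined by payoff functions and allows arbitrary negations of variables.

The main difficulty is to find misplaced variables after applying a rounding function about which almost nothing is known. We use three steps.

1. Unless the instance is trivial, some nearly optimal assignment has many *pivotal* variables, whose flip changes the value noticeably. We write this into the relaxation.
2. We add independent noise of length $\eta$ to every vector before rounding. This costs only $O(\eta^2)$, because the noisy vectors are again feasible and the bound $\alpha_\Gamma$ applies to them.
3. Take a local assignment to which the relaxation gives noticeable probability, and any one of its variables. With probability $\Omega(\eta)$, the rounding outputs this assignment with exactly that variable flipped, up to a global sign. The same holds with no variable flipped. This is true for every rounding function that tells opposite vectors apart with constant probability, in any dimension.

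Local improvement therefore gains $\Omega(\eta)$, which exceeds the loss when $\eta$ is small.

Several ingredients come from earlier work. Constraints that are valid only for optimal assignments are used in [FKL02] for degree three. A linear gain is played against a quadratic loss in [BGH+26, Gho26], for explicit roundings. Lemma 3.1 is a variant of the rounding theorem of [RS09]. Lemma 3.3 is a Gaussian form of the Ramsey property of boxes (see [FR90]), and iterated reverse hypercontractivity is used for related configurations in [GL25].

Our $\varepsilon$ is doubly exponentially small, and we do not improve the gains known for Max-Cut. Some decay with Δ is unavoidable [Tre01]. We also leave open the question for Max-Dicut, for Max-Sat with longer clauses, and for larger alphabets.

Section 2 fixes notation and presents the trivial algorithms that cannot be improved. Section 3, the main section, treats semidefinite programming.

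## 2 Trivial algorithms that cannot be improved

A *payoff function* is a map $P:\{-1,1\}^r\to[0,1]$ that is not identically zero. It is a predicate if its values are 0 and 1. Let Γ be a finite set of payoff functions of arity at most $k$.

In an instance $I$, each constraint $e$ has a tuple of distinct variables, a function $P_e\in\Gamma$ and a weight $w_e\ge0$, with $\sum_e w_e=1$. The value of an assignment $x$ is
$$w(x)=\sum_e w_eP_e(x|_e),$$
and $Opt(I)$ is its maximum. Negated or repeated variables can be allowed by adding the corresponding functions to Γ. Both operations preserve evenness.

**Proposition 2.1** *There are a constant $\Delta_0$ and a set Γ of each of the following kinds:*

*(a) two predicates;*

*(b) a single even payoff function;*

*(c) a finite set of payoff functions closed under negating arguments;*

*such that Max-CSP(Γ) has a polynomial time 1/2-approximation on all instances, and it is NP-hard to distinguish $Opt(I)=1$ from $Opt(I)\le1/2$ on unweighted instances of degree at most $\Delta_0$.*

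**Proof:** Consider 3CNF formulas with three distinct variables per clause and five occurrences per variable. For some $\sigma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\sigma$ fraction of the clauses [Fei98]. We amplify this gap by expander walks, as in [AFWZ95].

Introduce one variable for each literal. The *block* of a clause $l_1\vee l_2\vee l_3$ is the tuple $(l_1,l_2,l_3,\bar l_1,\bar l_2,\bar l_3)$. A block is *good* if its complementary literals have opposite values and one of $l_1,l_2,l_3$ equals 1. A good block is not constant.

Fix $t$ with $(1-\sigma/2)^{t-1}\le1/(4t)$, and let $A\subseteq\{-1,1\}^{6t}$ be the set of strings made of $t$ good blocks. Construct a regular expander on the clauses whose transition matrix $B$ has all nontrivial eigenvalues at most $\sigma/2$ in absolute value. Its degree depends only on $\sigma$.

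Take $t$ disjoint copies of the variables. A walk $(C_1,\dots,C_t)$ in the expander defines a tuple whose $j$th block is the block of $C_j$ in copy $j$. We place constraints of equal weight on all these tuples, so the degree is bounded by a constant. If the formula is satisfiable, some assignment puts every tuple in $A$.

Now suppose that the formula is of the second kind, and fix an assignment $x$. Let $q_j\le1-\sigma$ be the fraction of good blocks in copy $j$, and let $q=\max_jq_j$. Let $\Pi_j$ be the coordinate projection onto the clauses that are good in copy $j$. The matrix $B$ is the averaging operator plus a matrix of norm at most $\sigma/2$, so
$$\|\Pi_jB\Pi_{j+1}\|\le\sqrt{q_jq_{j+1}}+\sigma/2\le1-\sigma/2 .$$
With $u$ the constant unit vector, the fraction of tuples in $A$ is
$$u^T\Pi_1B\Pi_2\cdots B\Pi_tu\le\sqrt{q_1q_t}\,(1-\sigma/2)^{t-1}\le\frac q{4t}.\tag{2.1}$$
The fraction of constant tuples is at most $1-q$.

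**Case (a):** Let $P_+$ accept $A$ and the all $1$ string, and let $P_-$ accept $A$ and the all $-1$ string. On any instance, one of the two constant assignments has value at least 1/2. In the reduction, apply both predicates to every tuple. The value of $x$ is at most $q/(4t)+(1-q)/2\le1/2$.

**Case (b):** Let the payoff be 1 on $A\cup(-A)$, 1/2 on the two constant strings, and 0 elsewhere. A constant assignment always has value 1/2. In the reduction, let $q'$ be the larger of the values of $q$ for $x$ and for $-x$. The value of $x$ is at most $2q'/(4t)+(1-q')/2\le1/2$.

**Case (c):** Add $t$ further arguments, called flags, and let $L$ be the fraction of flags equal to 1. Let the payoff $R$ be 1 if $L=1$ and the first $6t$ arguments lie in $A$. Otherwise let it be $1/2-L/4$. Let Γ consist of all functions obtained from $R$ by negating arguments. At every point,
$$\frac12-\frac L4\le R\le\frac{1+L}2 .$$

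On any instance, the weighted average of $L$ is an affine function of the assignment. Its maximum $L^*$ can be found one variable at a time. The negation of a maximizer has average $1-L^*$, and hence value at least $(1+L^*)/4\ge Opt(I)/2$.

In the reduction, give each block in each copy its own flag variable, and count a block as good only if its flag also equals 1. A satisfiable formula still gives value 1. For a formula of the second kind, (2.1) still holds and the average of $L$ is at least $q/t$. The value is therefore at most
$$\frac12-\frac q{4t}+\frac34\cdot\frac q{4t}\le\frac12.\qquad\square$$

## 3 Semidefinite programming

From now on all functions in Γ are even. The basic relaxation of an instance $I$ is the following.

$$
\begin{array}{lll}
(SDP)&\text{Maximize}\quad\sum_e w_e\,\mathbb E_{x\sim\mu_e}[P_e(x)]&\\
&\text{subject to:}&\\
(1)&z_v\text{ is a unit vector}&\text{for each variable }v\\
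(2)&\mu_e\text{ is a distribution on }\{-1,1\}^e,\quad\mathbb E_{\mu_e}[x_ux_v]=\langle z_u,z_v\rangle&\text{for each }e\text{ and }u,v\in e
\end{array}
$$

Let $Sdp(I)$ be its value, and let $\alpha_\Gamma=\inf_I Opt(I)/Sdp(I)$. The usual formulation also has a unit vector $z_0$ with $\mathbb E_{\mu_e}[x_v]=\langle z_0,z_v\rangle$. For even functions this does not change the value: average each $\mu_e$ with its negation, and take $z_0$ orthogonal to all the other vectors.

We improve on an arbitrary affine guarantee $\ell(c)=\alpha c+\alpha'$, with $\alpha\ge0$, that satisfies two conditions.

**(G1)** $Opt(J)\ge\ell(Sdp(J))$ for every instance $J$ of Max-CSP(Γ), of any degree.

**(G2)** Some $P_0\in\Gamma$ has $P_0(1,\dots,1)<\ell(M)$, where $M=\max P_0$.

The second condition says that the constant assignment does not meet the guarantee. The main example is $\ell(c)=\alpha_\Gamma c$. Both conditions are assumed up to and including Theorem 3.6.

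Applying (G1) to a single constraint gives $\ell(M)\le M$. So $P_0$ is not maximized at a constant string, and $k\ge2$. Define
$$b=\ell(M)-P_0(1,\dots,1)\in(0,1],\qquad\beta=\frac b{k^2}\le\frac14,\qquad C_0=\alpha k+1,\qquad C_1=\frac{10C_0}b.$$

### 3.1 Rounding on instances of arbitrary degree

Let $0<\eta<1$ and $\rho=\sqrt{1-\eta^2}$, and let $f:\mathbb R^N\to\{-1,1\}$ be measurable. The *$(f,\eta)$-rounding* of the vectors $z_v$ is the random assignment
$$\xi_v=f(y_v),\qquad y_v=\rho\,Gz_v+\eta h_v .$$
Here $G$ is a matrix with $N$ rows and independent $N(0,1)$ entries. The $h_v$ are standard Gaussian vectors in $\mathbb R^N$, independent of $G$ and of each other.

**Lemma 3.1** *For every $0<\eta<1$ there is a finite family $\mathcal F_\eta$ of functions, depending only on $k$ and $\eta$, with the following property. For every instance and every feasible solution of (SDP) of value $c$, some $f\in\mathcal F_\eta$ satisfies*
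$$\mathbb E[w(\xi)]\ge\ell(c)-C_0\eta^2 .$$

**Proof:** Put $\delta=(\eta^2/4)^k/(3k^2)$. Let $T$ be a finite $\delta$-net of the unit sphere of $\mathbb R^N$, and let $\hat y$ be the point of $T$ nearest to $y/\|y\|$. Let $\mathcal F_\eta$ consist of all functions of $\hat y$.

For $u\ne v$, corresponding coordinates of $y_u$ and $y_v$ are standard normal with correlation $\rho^2\langle z_u,z_v\rangle$. Call the tuple $(\hat y_v)_{v\in e}$ *typical* if all the errors
$$d_{uv}=\langle\hat y_u,\hat y_v\rangle-\rho^2\langle z_u,z_v\rangle\qquad(u\ne v\text{ in }e)$$
are at most $3\delta$ in absolute value. The net contributes at most $2\delta$ to each error. By Chebyshev's inequality we can therefore choose $N$, depending only on $k$ and $\delta$, so that each tuple is typical with probability at least $1-\delta$. The points of a typical tuple are distinct, since $\rho^2+3\delta<1$.

Define an instance $J$ whose variables are the points of $T$. Its weights are the probabilities in the following experiment: choose $e$ with probability $w_e$, draw $(\hat y_v)_{v\in e}$ conditioned on being typical, and apply $P_e$ to this tuple.

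We claim that $Sdp(J)\ge c-k\eta^2$. Let each point of $T$ be its own vector. Obtain $\mu'_e$ from $\mu_e$ by flipping each coordinate independently with probability $(1-\rho)/2$, which lies in $[\eta^2/4,\eta^2/2]$. Then:

- the pair moments of $\mu'_e$ are $\rho^2\langle z_u,z_v\rangle$;
- every string has probability at least $(\eta^2/4)^k=3k^2\delta$;
- the expected payoff has dropped by at most $k\eta^2/2$.

For a typical tuple, set
$$\nu(x)=\mu'_e(x)+2^{-|e|}\sum_{u<v}d_{uv}x_ux_v .$$
This is nonnegative, has total mass 1, and has pair moments $\langle\hat y_u,\hat y_v\rangle$. Its expected payoff differs from that of $\mu'_e$ by at most $3k^2\delta\le\eta^2/4$. The claim follows.

Let $f\in\mathcal F_\eta$ be given by an optimal assignment of $J$. Payoffs are nonnegative, so by (G1),
$$\mathbb E[w(\xi)]\ge(1-\delta)\,Opt(J)\ge\ell(c)-\alpha k\eta^2-\delta\ge\ell(c)-C_0\eta^2.\qquad\square$$

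We need one further property of $f$. For independent standard Gaussian vectors $y,h\in\mathbb R^N$, write
$$\pi(y)=\Pr_h[f(\rho y+\eta h)=1],\qquad sep(f)=\mathbb E_y\big[\pi(y)(1-\pi(-y))\big].$$
Given $G$, the values $\xi_v$ are independent, and $\xi_v=1$ with probability $\pi(Gz_v)$. Hence two variables with opposite vectors receive different values with probability $2\,sep(f)$.

**Lemma 3.2** *Let $\eta^2\le1/C_1$. For every instance and every feasible solution of (SDP) of value $c$, some $f\in\mathcal F_\eta$ satisfies one of the following:*

*(i) $\mathbb E[w(\xi)]\ge\ell(c)+\eta^2$;*

*(ii) $\mathbb E[w(\xi)]\ge\ell(c)-C_1\eta^2$ and $sep(f)\ge\beta$.*

**Proof:** Let $\omega=4C_0\eta^2/b$, which is less than 1/2. Multiply all weights by $1-\omega$, and add one constraint of weight $\omega$ that applies $P_0$ to new variables. Let $a$ maximize $P_0$. Give the new variables the vectors $a_uz$, for some unit vector $z$, and give the new constraint the point mass at $a$. This solution has value $(1-\omega)c+\omega M$.

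Take $f$ from Lemma 3.1 for the enlarged instance. Let $V$ be its expected value on the original instance, and $U$ its expected payoff on the new constraint. Since $\ell$ is affine,
$$(1-\omega)\big(V-\ell(c)\big)+\omega\big(U-\ell(M)\big)\ge-C_0\eta^2.\tag{3.1}$$
As $U-\ell(M)\le1$, we get $V-\ell(c)\ge-2(C_0\eta^2+\omega)\ge-C_1\eta^2$. Thus (ii) holds if $sep(f)\ge\beta$.

Suppose that $sep(f)<\beta$. The string $a$ is not constant. So if the new variables do not all receive the same value, some pair $u,u'$ with $a_u\ne a_{u'}$ receives different values. There are at most $k^2/4$ such pairs, and therefore
$$U\le P_0(1,\dots,1)+\frac{k^2}2\,sep(f)\le\ell(M)-\frac b2 .$$
Now (3.1) gives $(1-\omega)(V-\ell(c))\ge\omega b/2-C_0\eta^2=C_0\eta^2$, which implies (i). $\square$

### 3.2 The probability of a prescribed local assignment

We use two classical facts. Both hold in every dimension and for all measurable sets.

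**Reverse hypercontractivity** ([Bor82], see also [MOR+06]). If $X,X'$ are standard Gaussian vectors with correlation $\varrho\in[0,1)$, then
$$\Pr[X\in B,\ X'\in B']\ge\big(\Pr[X\in B]\,\Pr[X'\in B']\big)^{1/(1-\varrho)} .$$

**Gaussian isoperimetry** ([Bor75]). Let Φ be the standard normal distribution function. If a set has standard Gaussian measure $\Phi(\zeta)$, then its sum with a ball of radius $d$ has measure at least $\Phi(\zeta+d)$.

Let $0<\tau\le1/2$, and let $p_1,\dots,p_r>0$ sum to 1. Let $g=(g_0,\dots,g_r)$ consist of independent standard Gaussian vectors in $\mathbb R^N$. Consider the random box with vertices
$$Y_t=\sqrt\tau\,g_0+\sqrt{1-\tau}\sum_{j=1}^r\sqrt{p_j}\,t_jg_j,\qquad t\in\{-1,1\}^r.\tag{3.2}$$
Each vertex is a standard Gaussian vector.

**Lemma 3.3** *If $A\subseteq\mathbb R^N$ has Gaussian measure $q$, then*
$$\Pr[Y_t\in A\text{ for all }t]\ge q^{\tau^{-r}} .$$

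**Proof:** Write $g_0=\sum_j\sqrt{p_j}\,g'_j$, where the $g'_j$ are independent standard Gaussian vectors, and set
$$X_j^\pm=\sqrt\tau\,g'_j\pm\sqrt{1-\tau}\,g_j .$$
The pairs $(X_j^+,X_j^-)$ are independent, and $Y_t=\sum_j\sqrt{p_j}\,X_j^{t_j}$. The vectors $X_j^+$ and $-X_j^-$ have correlation $1-2\tau$. Applying reverse hypercontractivity to a set $B$ and its negative gives
$$\Pr[X_j^+\in B,\ X_j^-\in B]\ge\Pr[X_j^+\in B]^{1/\tau}.\tag{3.3}$$

Let $\mathcal E_j$ be the event that $Y_t\in A$ for all $t$ with $t_{j+1}=\dots=t_r=1$. Then $\Pr[\mathcal E_0]=q$. Condition on all pairs except the $j$th. The event $\mathcal E_{j-1}$ becomes $X_j^+\in B$ for some set $B$. The event $\mathcal E_j$ says that both $X_j^+$ and $X_j^-$ lie in this same set. By (3.3) and Jensen's inequality, $\Pr[\mathcal E_j]\ge\Pr[\mathcal E_{j-1}]^{1/\tau}$. The lemma follows by induction. $\square$

Let $x^{\oplus v}$ denote the string $x$ with coordinate $v$ flipped. The next lemma is the core of the analysis. It allows arbitrary linear dependencies among the vectors, including equal vectors.

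**Lemma 3.4** *Let $S$ be a set of at most $D$ variables. Let $\mu$ be a distribution on $\{-1,1\}^S$ with $\mathbb E_\mu[x_ux_{u'}]=\langle z_u,z_{u'}\rangle$ for all $u,u'\in S$. Suppose that $\mu(a)\ge\tau$, where $0<\tau\le1/2$, and that $sep(f)\ge\beta$. Then for every $v\in S$ and each $a'\in\{a,a^{\oplus v}\}$, the $(f,\eta)$-rounding satisfies*
$$\Pr\big[\xi|_S\in\{a',-a'\}\big]\ge\kappa\eta,\qquad\text{where}\quad\kappa=2^{-D^2-4}(\beta/2)^{D+\tau^{-D^2}} .$$

**Proof:** Write $\mu$ as $\tau$ times the point mass at $a$, plus $1-\tau$ times another distribution. Apply Carathéodory's theorem to the pair moments of the latter. We obtain $r\le D^2$ strings $x^1,\dots,x^r$ and positive weights $p_j$ summing to 1 such that
$$\langle z_u,z_{u'}\rangle=\tau a_ua_{u'}+(1-\tau)\sum_{j=1}^rp_jx^j_ux^j_{u'}\qquad(u,u'\in S).\tag{3.4}$$
Form the box (3.2) with these weights. We first study the whole box, and then locate the variables of $S$ in it. Define
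$$\pi_+(y)=\pi(y),\qquad\pi_-(y)=1-\pi(-y),\qquad m(g)=\min_{t\in\{-1,1\}^r,\ s=\pm}\pi_s(Y_t).$$

**Step 1: Three properties of $m$.** We have $\mathbb E[\min(\pi_+,\pi_-)]\ge\mathbb E[\pi_+\pi_-]\ge\beta$. So the set where $\min(\pi_+,\pi_-)\ge\beta/2$ has measure at least $\beta/2$. Lemma 3.3 gives
$$\Pr[m\ge\beta/2]\ge\theta,\qquad\text{where}\quad\theta=(\beta/2)^{\tau^{-D^2}}.\tag{3.5}$$

Next, $m(g)+m(-g)\le\pi_+(Y_t)+\pi_-(-Y_t)=1$ for any $t$. Hence
$$\Pr[m>1/2]\le1/2.\tag{3.6}$$

Finally, the distributions $N(\rho y,\eta^2I)$ and $N(\rho y',\eta^2I)$ are at total variation distance at most $\|y-y'\|/(\eta\sqrt{2\pi})$. Each $Y_t$ is a 1-Lipschitz function of $g$. It follows that $m$ is Lipschitz with constant $1/(2\eta)$.

**Step 2: Intermediate values of $m$.** We claim that
$$\Pr[\beta/2\le m\le3/4]\ge\theta\eta/8.\tag{3.7}$$
If $\Pr[m>3/4]\le\theta/2$, this follows from (3.5).

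Otherwise write $\Pr[m>3/4]=\Phi(\zeta)>\theta/2$. Within distance $\eta/2$ of a point where $m>3/4$, we have $m>1/2$. By isoperimetry, $\Pr[m>1/2]\ge\Phi(\zeta+\eta/2)$, and so $\zeta+\eta/2\le0$ by (3.6). On the negative axis, $\Phi'$ is increasing and $\Phi'\ge\Phi/2$. Therefore
$$\Pr[1/2<m\le3/4]\ge\Phi(\zeta+\eta/2)-\Phi(\zeta)\ge\frac\eta4\,\Phi(\zeta)\ge\frac{\theta\eta}8 .$$

**Step 3: Symmetry.** The event in (3.7) is the union of the $2^{r+1}$ events
$$\mathcal B_{t,s}=\{m\ge\beta/2\text{ and }\pi_s(Y_t)\le3/4\}.$$
Changing the signs of some of $g_1,\dots,g_r$ preserves both the Gaussian measure and $m$. These sign changes permute the vertices of the box transitively, so $\Pr[\mathcal B_{t,s}]$ does not depend on $t$. Thus there is a sign $s$ with
$$\Pr[\mathcal B_{t,s}]\ge2^{-r-4}\theta\eta\qquad\text{for every }t.\tag{3.8}$$

**Step 4: Locating $S$.** Neither (3.4) nor the conclusion of the lemma changes when $a$ is replaced by $-a$. We may therefore assume that $a_v=s$. For $u\in S$, define $t(u)\in\{-1,1\}^r$ by $t(u)_j=a_ux^j_u$. Then
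$$a_uY_{t(u)}=\sqrt\tau\,a_ug_0+\sqrt{1-\tau}\sum_j\sqrt{p_j}\,x^j_ug_j .$$
By (3.4), the Gaussian families $(a_uY_{t(u)})_{u\in S}$ and $(Gz_u)_{u\in S}$ have the same covariance. So we may generate $\xi|_S$ from the former.

Given $g$, the values $\xi_u$ are independent, and $\xi_u=a_u$ with probability $\pi_{a_u}(Y_{t(u)})$. On the event $\mathcal B_{t(v),s}$, each of these probabilities is at least $\beta/2$. On the same event, $\xi_v=-a_v$ with probability at least $1/4\ge\beta/2$. Hence each of $a$ and $a^{\oplus v}$ has conditional probability at least $(\beta/2)^D$. Multiplying by (3.8) proves the lemma. $\square$

### 3.3 Even Max-CSP on instances of maximal degree Δ

Let $I$ have degree at most Δ, and put $D=k\Delta$. Let $S_v$ consist of $v$ and the variables that share a constraint with it. Then $|S_v|\le D$. By greedy coloring, partition the variables into classes $V_1,\dots,V_D$ so that no constraint contains two variables of one class. Define
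$$W_v=\sum_{e\ni v}w_e,\qquad gain_v(x)=w(x^{\oplus v})-w(x).$$
We have $\sum_vW_v\le k$. The function $gain_v$ depends only on $x|_{S_v}$, and
$$gain_v(-x)=gain_v(x),\qquad gain_v(x^{\oplus v})=-gain_v(x).\tag{3.9}$$
When several variables of one class are flipped together, their gains add.

Fix $0<\gamma\le1$. Put $\tau=2^{-D}\gamma/(8kD)$, take $\kappa$ from Lemma 3.4, and put $\kappa'=\kappa\gamma/(8D)$. Starting from $\lambda_D=\gamma/(2k)$, define for $i=D,\dots,1$
$$\eta_i=\frac{\kappa'\lambda_i}{C_1+1},\qquad\lambda_{i-1}=\frac{\eta_i^2}{2C_0}.\tag{3.10}$$
Both sequences increase with $i$, and $\eta_i^2\le1/C_1$ for all $i$.

Call a variable $v\in V_i$ *pivotal* in $x$ if $|gain_v(x)|>\lambda_iW_v$. This depends only on $x|_{S_v}$. A given optimal assignment need not have any pivotal variables. The next lemma finds a nearly optimal assignment that has many.

**Lemma 3.5** *Either every assignment has value at least $Opt(I)-\gamma$, or there are $i\in\{1,\dots,D\}$ and an assignment $x$ such that*
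$$w(x)\ge Opt(I)-k\lambda_{i-1}\qquad\text{and}\qquad\sum_{v\in V_i\text{ pivotal in }x}W_v\ge\frac\gamma{2D}.$$

**Proof:** Let $x^{(0)}$ be an optimal assignment, and let $x^-$ be an assignment of minimum value. For $i=1,\dots,D$, obtain $x^{(i)}$ from $x^{(i-1)}$ by giving the value $x^-_v$ to every $v\in V_i$ that is not pivotal in $x^{(i-1)}$. Round $i$ loses at most $\lambda_i\sum_{v\in V_i}W_v$. Therefore
$$w(x^{(i)})\ge Opt(I)-k\lambda_i\qquad(0\le i\le D).$$

If in some round $i$ the pivotal variables of $V_i$ have total weight at least $\gamma/(2D)$, take $x=x^{(i-1)}$. Otherwise $x^{(D)}$ differs from $x^-$ only on variables of total weight at most $\gamma/2$. In that case
$$w(x^-)\ge Opt(I)-k\lambda_D-\gamma/2=Opt(I)-\gamma.\qquad\square$$

**Semidefinite relaxation:** For $i=1,\dots,D$, let $(SDP_i)$ be $(SDP)$ with the following additional constraints.

$$
\begin{array}{lll}
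(3)&\mu_v\text{ is a distribution on }\{-1,1\}^{S_v},\quad\mathbb E_{\mu_v}[x_ux_{u'}]=\langle z_u,z_{u'}\rangle&\text{for }v\in V_i\text{ and }u,u'\in S_v\\[4pt]
(4)&\displaystyle\sum_{v\in V_i}W_v\Pr_{x\sim\mu_v}[v\text{ is pivotal in }x]\ge\frac\gamma{4D}&
\end{array}
$$

These constraints are linear in the inner products and the probabilities. For fixed Γ and Δ the program has polynomial size.

**Algorithm $A_\Gamma$:**

1. For $i=1,\dots,D$, solve $(SDP_i)$, skipping the programs that are infeasible.
2. For each remaining $i$ and each $f\in\mathcal F_{\eta_i}$, apply the $(f,\eta_i)$-rounding to the solution of $(SDP_i)$. Then flip all misplaced variables of $V_i$.
3. Output the best assignment found, or an arbitrary assignment if no program was feasible.

As is customary, we treat the programs as solved exactly. The assignment of Lemma 3.5 satisfies (4) with a factor of two to spare. Mixing it with a small multiple of the solution with orthonormal vectors and uniform distributions makes it strictly feasible. An additive error of $\lambda_0/2$ in the objective costs at most half of the gain $\varepsilon$ below.

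**Theorem 3.6** *Let Γ be a finite set of even payoff functions, and let $\ell$ satisfy (G1) and (G2). For every fixed Δ and $0<\gamma\le1$ there is $\varepsilon>0$ such that, on every instance $I$ of degree at most Δ, algorithm $A_\Gamma$ runs in polynomial time and returns an assignment of expected value at least*
$$\min\{\ell(Opt(I))+\varepsilon,\ Opt(I)-\gamma\}.$$
*For fixed Γ, $\ell$ and $\gamma$, one can take $\varepsilon\ge\exp(-2^{O(\Delta^3)})$.*

**Proof:** The families $\mathcal F_{\eta_i}$ do not depend on the instance, so the running time is polynomial.

If every assignment has value at least $Opt(I)-\gamma$, we are done. Otherwise take $i$ and $x$ from Lemma 3.5. The one dimensional vectors $z_v=x_v$, with the corresponding point masses, are feasible for $(SDP_i)$. Hence the solution found by the algorithm has value $c\ge Opt(I)-k\lambda_{i-1}$.

Take $f$ from Lemma 3.2 for this solution, with $\eta=\eta_i$. We claim that after the flips in step 2, the expected value is at least $\ell(c)+\eta_i^2$. Flipping never lowers the value, so this is immediate in case (i). Assume case (ii).

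Call $v\in V_i$ *useful* if it is pivotal with probability at least $\gamma/(8kD)$ under $\mu_v$. The other variables contribute at most $\gamma/(8D)$ to constraint (4). Therefore
$$\sum_{v\text{ useful}}W_v\ge\frac\gamma{8D}.$$

Let $v$ be useful. There are at most $2^D$ assignments to $S_v$, so $v$ is pivotal in some $a$ with $\mu_v(a)\ge\tau$. By (3.9), one of the strings $a'\in\{a,a^{\oplus v}\}$ has
$$gain_v(a')=gain_v(-a')>\lambda_iW_v .$$
By constraint (3) and Lemma 3.4, the rounding puts $a'$ or $-a'$ on $S_v$ with probability at least $\kappa\eta_i$.

Gains within $V_i$ add, so the expected improvement from the flips is
$$\sum_{v\in V_i}\mathbb E\big[\max(gain_v(\xi),0)\big]\ge\kappa\eta_i\lambda_i\cdot\frac\gamma{8D}=\kappa'\lambda_i\eta_i=(C_1+1)\eta_i^2 .$$
The expected value before the flips is at least $\ell(c)-C_1\eta_i^2$. This proves the claim.

By (3.10), $\alpha k\lambda_{i-1}\le\eta_i^2/2$. The output therefore has expected value at least
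$$\ell(c)+\eta_i^2\ge\ell(Opt(I))+\eta_i^2/2 .$$
We may take $\varepsilon=\eta_1^2/2=C_0\lambda_0$.

It remains to estimate $\varepsilon$. Equation (3.10) has the form $\lambda_{i-1}=K\lambda_i^2$, where $K\le1$ and $\log(1/K)=O(\tau^{-D^2})=2^{O(D^3)}$. Thus
$$\varepsilon\ge K\lambda_0=(K\lambda_D)^{2^D}\ge\exp(-2^{O(\Delta^3)}).\qquad\square$$

**Corollary 3.7** *Let Γ be a finite set of even predicates with $\alpha_\Gamma<1$. For every fixed Δ, there is a randomized polynomial time algorithm with expected approximation ratio at least $\alpha_\Gamma+\exp(-2^{O(\Delta^3)})$ on weighted instances of Max-CSP(Γ) of degree at most Δ. The implied constant depends only on Γ.*

*The same holds for a finite set of even payoff functions with $\alpha_\Gamma<1$, provided that some $P\in\Gamma$ has $P(1,\dots,1)<\alpha_\Gamma\max P$.*

**Proof:** A random assignment shows that every instance has $Opt(I)\ge c_0$, where $c_0=2^{-k}\min_{P\in\Gamma}\max P>0$. In particular $\alpha_\Gamma>0$.

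Take $\ell(c)=\alpha_\Gamma c$, which satisfies (G1) by definition. For payoff functions, (G2) is assumed. For predicates, some member of Γ must reject $(1,\dots,1)$, since otherwise every instance has optimum 1 and $\alpha_\Gamma=1$. So (G2) holds here too.

Apply Theorem 3.6 with $\gamma=(1-\alpha_\Gamma)c_0/2$. Since $c_0\le Opt(I)\le1$, the ratio is at least $\min\{\alpha_\Gamma+\varepsilon,\ (1+\alpha_\Gamma)/2\}$. $\square$

If the proviso on payoff functions fails, then the constant assignment already has ratio $\alpha_\Gamma$. Unless NP ⊆ BPP, Proposition 2.1(b) shows that the proviso cannot be dropped, and Proposition 2.1(a) shows the same for evenness.

Finally, for a set Γ of predicates and $0\le c\le1$, let
$$gap(c)=\inf\{Opt(J):Sdp(J)\ge c\}.$$
For $0<c<1$, under the Unique Games Conjecture, this is the threshold for the value that can be guaranteed on general instances of optimum at least $c$ [Rag08].

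**Corollary 3.8** *Let Γ be a finite set of even predicates, and let $0<c<1$ satisfy $gap(c)<c$. For every fixed Δ there are $\varepsilon>0$ and a randomized polynomial time algorithm that achieves expected value at least $gap(c)+\varepsilon$ on all instances of degree at most Δ with $Opt(I)\ge c$.*

**Proof:** The function $gap$ is nondecreasing and at least $2^{-k}$. Taking weighted disjoint unions of instances shows that it is convex. Let $\ell$ be a supporting line at $c$. Its slope is nonnegative, and it satisfies (G1).

Since $gap(c)<1$, some predicate in Γ rejects $(1,\dots,1)$. Also $\ell(1)\ge\ell(c)>0$, so (G2) holds. Apply Theorem 3.6 with $\gamma=(c-gap(c))/2$. When $Opt(I)\ge c$, both terms of the minimum exceed $gap(c)$ by a positive constant. $\square$
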